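\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{d_{\mathcal{P}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MCE}{\mathrm{MCE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
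\allowdisplaybreaks

\title{The Optimal Student in Weak-to-Strong Generalization:\\ Generalization and Calibration Without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong generalization, a strong student learns from the predictions of a weak teacher. Guarantees based on misfit promise no gain once the student can imitate the teacher. We show that a student with a prior over tasks, and no true labels, can match an oracle that knows exactly how the teacher errs. The teacher must minimize a regularized risk, or sample a Gibbs posterior at a known temperature. Its model class and regularizer may be unknown and non-convex. First, for arbitrary student classes and Gibbs teachers with bounded loss, we prove generalization and calibration bounds that do not involve the teacher's error. Second, for convex classes with strongly log-concave priors, we prove a sharp inequality: the gap to the oracle is at most a constant times the student's KL error in modeling the teacher. The constant is free of the dimension, the temperature and the teacher. On $n\ge1$ tasks this gives the optimal rate $L/n$ for a teacher of description length $L$. With no description at all, one student is asymptotically optimal for every teacher. Finally, in regression with a Gaussian prior and unknown temperature and noise, whitening the ordinary students across tasks comes within a logarithmic factor of the best linear correction trained with labels. This factor is necessary.
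\end{abstract}

\section{Introduction}

Weak-to-strong generalization (W2SG) is the observation that a strong pre-trained model, fine-tuned on the labels of a weaker model, often surpasses it \citep{burns}. Its purpose in alignment is more demanding. We would like to remove the supervisor's errors, including those that the strong model is able to copy.

\citet{yao} ask how well a weakly supervised model can perform at best, and what happens to its calibration. Their bounds, like those of \citet{charikar} and \citet{mulgund}, compare the student with the teacher through their misfit. When the misfit vanishes, so does the gain. Early stopping helps only up to a point: for least-squares teachers and a broad class of students, the normalized error of the student is at least of the order of the square of the teacher's \citep{medvedev}. Both limits concern particular ways of training the student. They leave open the underlying question: \textit{can a student without true labels extract everything that an unknown teacher reveals about the task?}

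We show that it can, given a prior over tasks. The benchmark is an oracle that knows the teacher's training rule and outputs the posterior mean of the ground truth. No student does better. Our starting point is that a teacher which minimizes \emph{any} regularized risk couples tasks with weak models by an optimal transport plan. Such a plan is determined by its two marginals. One marginal is the prior, and the other can be observed without labels. The student should therefore fit a model of the teacher's training rule and then invert it.

Firstly, we treat arbitrary student classes, including deep softmax networks. The gap to the oracle is bounded by the error in modeling the teacher (Theorem~\ref{thm:universal}), and the calibration error is bounded in terms of this gap (Theorem~\ref{thm:cal}). These bounds deteriorate as the teacher approaches exact minimization.

Secondly, we remove this dependence for convex classes. Our main result (Theorem~\ref{thm:main}) states that, in regression with a $\kappa$-strongly log-concave prior,
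\[
\text{student's error}\;\le\;\text{oracle's error}+\frac1\kappa\,\KL\big(\text{actual weak models}\,\big\|\,\text{predicted weak models}\big).
\]
A similar bound holds in classification. The last term can be minimized by maximum likelihood, without labels. We derive optimal rates for any number of tasks, including one, and for misspecified priors and teachers (Theorems~\ref{thm:finite} and~\ref{thm:lower}). We also construct a single student that approaches the oracle for every teacher (Theorem~\ref{thm:consistent}). The oracle's error can be zero while the teacher is barely better than the null predictor.

Finally, we consider teachers with unknown temperature and unknown randomness. In regression, a closed-form student competes with the best linear correction trained with labels, up to the logarithm of an observable condition number. We prove a matching lower bound (Theorems~\ref{thm:white} and~\ref{thm:whitelower}).

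\section{Related Work}

The origins of our proof techniques are given in Appendix~\ref{app:related}.

\paragraph{Weak-to-strong generalization.}
\citet{charikar} prove that the gain is at least the misfit for convex classes and squared loss. \citet{yao}, \citet{mulgund} and \citet{xu} extend this to other divergences and relax convexity. In random feature models, the student can improve the teacher's error quadratically \citep{medvedev,paquette} or improve its scaling law \citep{wu}. In these works the student filters the teacher's predictions, and keeps the errors that pass the filter. Closest to our question, \citet{licai} show that unlabeled data do not identify the student's risk in general, and describe what is identified when the teachers apply \emph{known linear} maps to the target. We allow unknown and nonlinear teachers. In exchange we use a prior over tasks, and our guarantees are averages over it.

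\paragraph{Optimal transport.}
That a monotone map is determined by its marginals is due to \citet{brenier} and \citet{mccann}. This fact is used for identification in discrete choice \citep{chiong} and in unlinked regression \citep{slawski}. Quantitative stability results typically bound the change of a plan or map by a Wasserstein distance between marginals. Their constants depend on the temperature, the support or the smoothness of a potential \citep{eckstein,chiarini,letrouit}. We bound the change of the \emph{posterior} by a KL divergence, with a constant that depends only on the prior.

\section{Preliminaries}

\subsection{Classification and Regression}

Inputs $x$ follow a distribution $\mathcal P$. Logarithms are natural.

\paragraph{Setting 1: Classification.}
Models output distributions on $k$ classes, and $\dist(F,F')=\E_x\KL(F(x)\|F'(x))$.

\paragraph{Setting 2: Regression.}
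Models are real-valued, and $\dist(F,F')=\frac12\E_x(F(x)-F'(x))^2$.

\subsection{Teachers and Students}

A \emph{task} $z\in\cZ$ has ground truth $F_z$, and the strong class is $\{F_z:z\in\cZ\}$. Tasks are drawn from a prior $\Pi$, which represents the student's pre-training. A \emph{weak model} $w\in\cW$ makes predictions $f_w$ and has training loss $\ell(z,w)$, by default $\dist(F_z,f_w)$. All spaces are standard Borel and all maps are measurable.

\begin{definition}[Teacher]\label{def:teacher}
A teacher at inverse temperature $\beta\in(0,\infty]$ is a rule $G$ that produces $w$ from $z$ by
\begin{align*}
w&\in\argmin_{w'\in\cW}\;\ell(z,w')+R(w') &&\text{if }\beta=\infty,\\
w&\sim G(dw\mid z)\propto e^{-\beta\ell(z,w)}\rho(dw) &&\text{if }\beta<\infty.
\end{align*}
Here $R:\cW\to(-\infty,\infty]$ is any function for which the minimum is finite and attained for $\Pi$-almost every $z$, and $\rho$ is any $\sigma$-finite measure for which the normalizer is positive and finite for every $z$.
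\end{definition}

The teacher's architecture, representation and regularizer are all encoded in $R$ or $\rho$. The student knows $\Pi$, $\ell$ and $\beta$, but not $R$ or $\rho$. We write $P_G$ for the joint law of $(z,w)$ and $\nu_G$ for the law of $w$.

\paragraph{The oracle.}
A student rule $S$ maps a weak model to a predictor. Let
\[
S_G(w)=\E_{P_G}[F_z\mid w],\qquad \OPT=\E\,\dist(F_z,S_G(w)),\qquad \cE(S)=\E\,\dist(F_z,S(w))-\OPT,
\]
where $G$ is the true teacher. Both losses are Bregman divergences. Hence every predictor $\hat F$ that is independent of $z$ given $w$ satisfies
\begin{equation}\label{eq:bregman}
\E\,\dist(F_z,\hat F)=\OPT+\E\,\dist(S_G(w),\hat F).
\end{equation}
So no student has error below $\OPT$, even if it knows $G$ and has true labels on all other tasks.

\paragraph{Learning without labels.}
Let $(z_1,w_1),\dots,(z_n,w_n)$ be i.i.d. As in the synthetic experiments of \citet{charikar} and \citet{yao}, one teacher is fine-tuned on several random tasks. The student sees only $w_1,\dots,w_n$. It may output a rule $S$ for a fresh task. It may also output predictors $\hat F_1,\dots,\hat F_n$ for the same tasks, with excess error
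\[
\cE_n=\frac1n\sum_{i=1}^n\E\,\dist(F_{z_i},\hat F_i)-\OPT .
\]
The usual single-task problem is $n=1$.

Let $\cG$ be a countable family of teachers at the same $\beta$, with description lengths satisfying $\sum_{G\in\cG}e^{-L(G)}\le1$. We identify each $\nu_G$ with its density under a common dominating measure. The \emph{likelihood student} uses the rule $S_{\hat G}$, where
\begin{equation}\label{eq:mdl}
\hat G\in\argmax_{G'\in\cG}\;\sum_{i=1}^n\log\nu_{G'}(w_i)-2L(G').
\end{equation}

\section{Universal Results}\label{sec:universal}

In this section we consider classification, with an arbitrary strong class and an arbitrary prior.

\subsection{Generalization Error Bound}

\begin{theorem}[Proved in Appendix~\ref{app:universal}]\label{thm:universal}
Let $\beta<\infty$ and $0\le\ell\le B$. For the true teacher $G$ and any teacher $G'$ at the same $\beta$,
\[
\cE(S_{G'})\le2\beta B\cdot\TV(\nu_G,\nu_{G'}).
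\]
If $G\in\cG$, the likelihood student satisfies $\E\,\cE(S_{\hat G})\le2\beta B\sqrt{2L(G)/n}$.
\end{theorem}

\begin{remark}
The variable $z$ may include the teacher's training sample, and $\ell$ may be the empirical loss. Teachers trained on finitely many labels are therefore covered.
\end{remark}

Any candidate teacher that reproduces the distribution of the weak models thus yields an optimal student. The accuracy of the teacher plays no role in the gap to the oracle.

\subsection{Calibration Error Bound}

Let $y\in\{0,1\}^k$ be a one-hot label drawn from $F_z(x)$. The marginal calibration error \citep{kumar} of a predictor $\hat F$ is
\[
\MCE(\hat F)=\sum_{j=1}^k\E\,\big|\hat F(x)_j-\prob[y_j=1\mid \hat F(x)_j]\big|,
\]
where the randomness includes the task and the weak model.

\begin{theorem}[Proved in Appendix~\ref{app:universal}]\label{thm:cal}
Every student rule satisfies $\MCE(S(w))\le\sqrt{2\cE(S)}$. Under the conditions of Theorem~\ref{thm:universal},
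\[
\MCE(S_{G'}(w))\le2\sqrt{\beta B\cdot\TV(\nu_G,\nu_{G'})}.
\]
\end{theorem}

A student that copies its teacher inherits the teacher's miscalibration. A student that models its teacher becomes calibrated, however poorly calibrated the teacher is.

\section{Results Under Convexity}\label{sec:convex}

Theorem~\ref{thm:universal} says nothing about exact minimizers, which are the standard teachers in W2SG theory. \textit{Is there a bound that holds at all temperatures?} We prove one for convex strong classes, the setting of \citet{charikar} and \citet{yao}. The weak class remains arbitrary.

Let $\cZ\subseteq\R^d$ be closed and convex, with non-empty interior. In classification, let $F_z$ be affine in $z$ with all probabilities at least $\gamma>0$, and put
\[
\Psi(z)=\E_x\sum_jF_z(x)_j\log F_z(x)_j,\qquad C_0=2+\log(1/\gamma).
\]
In regression, let $F_z(x)=\ip z{h_s(x)}$ for a strong representation with $\E_x h_sh_s^\top=I$, and put $\Psi(z)=\frac12|z|^2$ and $C_0=1$. We take $\ell(z,w)=\dist(F_z,f_w)$, assumed finite. In both settings,
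\begin{equation}\label{eq:bilinear}
\ell(z,w)=\Psi(z)-\ip z{u(w)}+c(w)
\end{equation}
for some $u(w)\in\R^d$ and $c(w)\in\R$ that can be computed from weak labels. In regression, $u(w)=\E_x[h_s(x)f_w(x)]$ is the head learned by ordinary W2SG. When $\beta=\infty$, ties between weak models with the same $u(w)$ are broken by a fixed rule, so that the teacher's output is a function of $u(w)$.

\begin{assumption}[Convexity]\label{ass:convex}
The prior has a density on $\cZ$ proportional to $e^{-\kappa\Psi-U}$, where $\kappa>0$ and $U$ is convex.
\end{assumption}

One example is the density proportional to $e^{-\kappa\dist(F_z,F_{\mathrm{pre}})}$, which says that tasks lie near a pre-trained model $F_{\mathrm{pre}}$. In regression, every non-degenerate Gaussian with covariance at most $I/\kappa$ is allowed.

\subsection{Upper Bound (Realizability)}

\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:main}
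Let Assumption~\ref{ass:convex} hold and let $\beta\in(0,\infty]$. For the true teacher $G$ and any teacher $G'$ at the same $\beta$,
\[
\E\,\dist\big(F_z,S_{G'}(w)\big)\;\le\;\OPT+\frac{C_0}{\kappa}\,\KL(\nu_G\,\|\,\nu_{G'}).
\]
\end{theorem}

\begin{remark}
The constant is sharp in regression. Equality holds for $\Pi=N(0,I/\kappa)$, $f_w=F_w$, and the teachers $w=z$ and $w=z+b$.
\end{remark}

Inverting a teacher may be arbitrarily ill-conditioned. The teacher can shrink directions by huge factors, discard them, or jump between distant minima. None of this affects the constant. By Theorem~\ref{thm:cal}, the calibration error in classification is at most $(2C_0\KL(\nu_G\|\nu_{G'})/\kappa)^{1/2}$.

The next result needs no family of candidate teachers.

\begin{theorem}[Proved in Appendix~\ref{app:consistent}]\label{thm:consistent}
Let Assumption~\ref{ass:convex} hold and let $\beta\in(0,\infty]$. There is a student that maps $w_1,\dots,w_n$ to a rule $\hat S_n$ such that, for every teacher at inverse temperature $\beta$, $\cE(\hat S_n)\to0$ in probability.
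\end{theorem}

With \eqref{eq:bregman}, this identifies the optimal performance of W2SG with many tasks: it is exactly $\OPT$.

\paragraph{When the oracle is exact.}
Let $\beta=\infty$, let $\cW$ be an open set of weights, and let $u$, $c$ and $R$ be differentiable. By \eqref{eq:bilinear}, the trained weights satisfy $\mathrm Du(w)^\top z=\nabla(c+R)(w)$. If the Jacobian $\mathrm Du(w)$ has rank $d$, then $w$ determines $z$, and $\OPT=0$. For example, take $f_w=F_w$ in regression, with any differentiable regularizer. The ordinary student copies this teacher and gains nothing. The error of our student tends to zero, however strong the regularization is.

\subsection{Upper Bound (Non-Realizability)}

We now fix the number of tasks. We also allow the prior to be wrong and the teacher to violate Definition~\ref{def:teacher}. For an arbitrary law $Q$ of $(z,w)$, the oracle is $\E_Q[F_z\mid w]$.

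\begin{theorem}[Proved in Appendix~\ref{app:finite}]\label{thm:finite}
Let $\Pi$ satisfy Assumption~\ref{ass:convex}, let $\beta\in(0,\infty]$ and $n\ge1$, and let $\hat F_i=S_{\hat G}(w_i)$.
\begin{enumerate}
\item[(a)] If the pairs $(z_i,w_i)$ follow $P_G$ with $G\in\cG$, then $\cE_n\le4C_0L(G)/(\kappa n)$. Moreover, with probability at least $1-\delta$,
\[
\sum_{i=1}^n\dist\big(S_G(w_i),\hat F_i\big)\le\frac{4C_0}{\kappa}\Big(L(G)+\log\frac1\delta\Big).
\]
\item[(b)] If the pairs follow an arbitrary law $Q$, then
\[
\cE_n\le\frac{8C_0}{\kappa}\,\inf_{G\in\cG}\Big(\frac{L(G)}n+2\,\KL(Q\|P_G)\Big).
\]
\end{enumerate}
\end{theorem}

By (a), the excess error \emph{summed over all tasks} stays bounded. For scale, the null predictor has error $d/(2\kappa)$ in regression with $\Pi=N(0,I/\kappa)$. Relative to it, the excess error in (a) is at most $8L(G)/(nd)$. So \emph{one task suffices} when the teacher is one of $e^{o(d)}$ candidates. By (b), the prior may also be wrong by $o(d)$ nats.

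For linearly parametrized regularizers, the student's objective is concave even if the teacher's own problem is non-convex.

\begin{theorem}[Proved in Appendix~\ref{app:finite}]\label{thm:param}
Let Assumption~\ref{ass:convex} hold and let $\beta<\infty$. Let $G_\theta$ be the teacher with measure $e^{-\beta\ip\theta{\phi(w)}}\rho(dw)$, where $\theta$ lies in a convex body $\Theta\subset\R^p$ and $|\ip\theta{\phi(w)}|\le B$. Then $\theta\mapsto\sum_i\log\nu_{G_\theta}(w_i)$ is concave. If $\hat\theta$ maximizes it and the true parameter is $\theta^\star\in\Theta$, then with probability at least $1-\delta$,
\[
\sum_{i=1}^n\dist\big(S_{G_{\theta^\star}}(w_i),S_{G_{\hat\theta}}(w_i)\big)\le\frac{C_0}\kappa\Big(p+p\log\Big(1+\frac{4n\beta B}p\Big)+\log\frac1\delta\Big).
\]
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}[Proved in Appendix~\ref{app:lower}]\label{thm:lower}
Consider regression with $\beta=\infty$ and any $n\ge1$. All instances below have $\OPT=0$.
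\begin{enumerate}
\item[(a)] Let $\Pi=N(0,I_d)$. For integers $1\le M\le n$ and $1\le s<d$, there are $2^{Ms}$ teachers such that every student has $\cE_n\ge Ms/(11n)$ on one of them.
\item[(b)] Let $\Pi=N(0,I_d)$ and $\eta>0$. There are laws $Q_0,Q_1$ and teachers $G_0,G_1$ with $\KL(Q_j\|P_{G_j})\le\eta$ such that every student has $\cE_n\ge\eta/4$ under $Q_0$ or $Q_1$.
\item[(c)] There are a prior on finitely many unit vectors and two teachers such that every student has $\cE_n\ge1/5$ on one of them.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that both terms in Theorem~\ref{thm:finite} are optimal up to constants. Part (a) also rules out a uniform rate in Theorem~\ref{thm:consistent}. Part (c) shows that some assumption on the prior is needed for exact minimizers. Some assumption on the teacher is needed too: under a centered Gaussian prior, the rules $w=z$ and $w=-z$ cannot be told apart.

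\section{Results for Black-Box Teachers}\label{sec:blackbox}

We now drop the candidate family, the known temperature and the exact observation of $w$. Consider regression as in Section~\ref{sec:convex}, with $\cZ=\R^d$ and $\Pi=N(0,I_d)$. A \emph{randomized teacher} draws a seed $\xi$ independent of $z$, and then acts as a teacher $G_\xi$ at any $\beta_\xi\in(0,\infty]$. The student observes a vector $v$ with $\E[v\mid z,\xi,w]=u(w)$, such as the average of $h_s(x)f_w(x)$ over finitely many inputs.

Suppose that $v$ has mean $b$ and covariance $\Sigma\succ0$, with condition number $K$. The \emph{whitened student} is $F_{\hat z}$ with
\[
\hat z=\Sigma^{-1/2}(v-b).
\]
We compare it with $\OPT_{\mathrm{lin}}=\min_{M,a}\E\,\dist(F_z,F_{Mv+a})$, the error of the best affine correction trained with unlimited true labels on other tasks. Affine corrections include ridge and early-stopped students with optimally tuned hyperparameters.

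From $2n$ tasks, let $\hat b$ be the sample mean and $\hat\Sigma=\frac1{2n}\sum_{i=1}^n(v_{2i}-v_{2i-1})(v_{2i}-v_{2i-1})^\top$.

\begin{theorem}[Proved in Appendix~\ref{app:white}]\label{thm:white}
For every randomized teacher,
\[
\E\,\dist(F_z,F_{\hat z})\le(4+\log K)\,\OPT_{\mathrm{lin}}.
\]
Suppose also that $\E\ip a{v-b}^4\le H(a^\top\Sigma a)^2$ for all $a$, where $H\ge3$, and that $n\ge324H(d+2\log(2/\delta))$. Then with probability at least $1-2\delta$, the student with head $\hat\Sigma^{-1/2}(v-\hat b)$ has error on a fresh task at most
\[
2(4+\log K)\,\OPT_{\mathrm{lin}}+\frac{4Hd^2}{n\delta}.
\]
\end{theorem}

\begin{theorem}[Proved in Appendix~\ref{app:whitelower}]\label{thm:whitelower}
Let $d\ge2$ and $K=4^{d-1}$. There are two randomized teachers for which $v$ has the same Gaussian law, with condition number $K$, and $\OPT_{\mathrm{lin}}$ equals $0$ and $1/2$ respectively. Every student, given any number of tasks, has error at least $(\log K)/227$ on one of them.
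\end{theorem}

\paragraph{Beyond the quadratic limit.}
Let the teacher be population least squares on unknown features, as in \citet{medvedev}. Then $u(w)=Az$, where the eigenvalues of $A$ are the squared cosines of the principal angles between the two feature spaces. Suppose that all $d$ of them lie in $(0,\tau]$. Relative to the null predictor, the teacher's error is at least $1-\tau$. With $v=u(w)$ we have $\OPT_{\mathrm{lin}}=0$ and $H=3$, so the whitened student has relative error $O(d/n)$ for fixed $\delta$, \emph{uniformly in} $\tau$. The quadratic limit does not apply, because it concerns students that shrink the teacher's predictions.

\section{Conclusion}

A teacher that minimizes risk makes structured errors, and a prior over tasks identifies this structure without labels. Under convexity, the student's gap to the oracle is controlled by how well it models the teacher, with a constant that is sharp in regression. What limits W2SG in this setting is the information that the teacher discards, the complexity of the teacher, and the quality of the prior. The teacher's error alone imposes no limit.

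\section*{Limitations}

The guarantees are averages over tasks and require an approximately correct prior. Sections~\ref{sec:universal} and~\ref{sec:convex} assume a known temperature and exact access to the weak models. Teachers that stop at local minima are covered only through the term $\KL(Q\|P_G)$, which can be infinite. The whitened student is cheap to compute, but we claim no running-time bound for the others. We report no experiments.

\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Transport inequalities.}
Deriving transport inequalities from the Pr\'ekopa--Leindler inequality is the method of \citet{maurey} and \citet{bobkov}. \citet{caplin} use Pr\'ekopa's theorem to prove log-concavity of choice probabilities, and \citet{delalande} applies Pr\'ekopa--Leindler to the dual of entropic transport. For squared loss and $\beta=\infty$, Lemma~\ref{lem:key} can also be obtained from the convexity of entropy along generalized geodesics \citep{ags}. We are not aware of an earlier version that is uniform in the temperature, or of its use to bound prediction error without labels.

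\paragraph{Estimation.}
Lemma~\ref{lem:mdl} is the argument of \citet{barron}. The first bound of Theorem~\ref{thm:universal} is an elementary relative of the stability bounds of \citet{eckstein}. The comparison of a trace with a determinant in Appendix~\ref{app:white} follows \citet{cordero}. For linear teachers, the absence of a condition number is related to perturbation bounds for the polar factor \citep{li97}.

\section{Main Proof}

We use the following known results. Throughout, $t\in(0,1)$ and $z_t=(1-t)z+tz'$.

\begin{enumerate}
\item[(T1)] \emph{Pr\'ekopa--Leindler.} If $p,p',p''\ge0$ on $\R^d$ satisfy $p''(z_t)\ge p(z)^{1-t}p'(z')^t$ for all $z,z'$, then $\int p''\ge(\int p)^{1-t}(\int p')^t$.

\item[(T2)] \emph{Donsker--Varadhan.} For probability measures $\alpha,P$ and a function $a$ bounded below, $\int a\,d\alpha\le\KL(\alpha\|P)+\log\int e^a\,dP$.

\item[(T3)] \emph{Kantorovich duality} \citep[Theorems 4.1 and 5.10]{villani}. For a continuous non-negative cost, the least expected cost of a coupling of $\alpha$ and $\alpha'$ is attained. It equals the supremum of $\int a\,d\alpha+\int a'\,d\alpha'$ over bounded continuous $a,a'$ such that $a(z)+a'(z')$ never exceeds the cost.

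\item[(T4)] \citep{mccann}. Let $\alpha,\mu$ be probability measures on $\R^d$, with $\alpha$ absolutely continuous. Exactly one of their couplings has cyclically monotone support, and it is induced by the gradient of a convex function. A set is cyclically monotone if $\sum_i\ip{z_i}{u_i}\ge\sum_i\ip{z_i}{u_{i+1}}$ for every finite cycle of its points. This closed condition passes to weak limits of couplings.

\item[(T5)] \citep{ghosal}. Fix $\beta<\infty$. Let $P,P_1,P_2,\dots$ be laws on $\R^d\times\R^d$. Suppose each has a positive density of the form $a(z)a'(u)e^{-\beta|z-u|^2/2}$ with respect to the product of its marginals. If the marginals of $P_k$ converge weakly to those of $P$, then $P_k\to P$ weakly.

\item[(T6)] \citep{birge}. If distributions $p,q$ satisfy $p\le q/\gamma$, then $\KL(p\|q)\le(2+\log\frac1\gamma)\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.

\item[(T7)] \citep{oliveira}. Let $y_1,\dots,y_n\in\R^d$ be i.i.d., with $\E yy^\top=I$ and $\E\ip ay^4\le H|a|^4$ for all $a$. If $n\ge324H(d+2\log(2/\delta))$, then $\frac1n\sum_iy_iy_i^\top\succeq I/2$ with probability at least $1-\delta$.
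\end{enumerate}

\begin{lemma}\label{lem:mdl}
Let $w_1,\dots,w_n$ be i.i.d.\ from $\nu_G$, where $G\in\cG$. Then the maximum in \eqref{eq:mdl} is attained almost surely. If functions $\varphi_{G'}\ge0$ satisfy $\int\sqrt{\nu_G\nu_{G'}}\,e^{\varphi_{G'}}\le1$ for all $G'\in\cG$, then
\[
\E\exp\Big(\sum_i\varphi_{\hat G}(w_i)\Big)\le e^{L(G)}.
\]
\end{lemma}

\begin{proof}
Put $X_{G'}=e^{-L(G')}\prod_i\sqrt{\nu_{G'}(w_i)/\nu_G(w_i)}$, so that $\hat G$ maximizes $X_{G'}$. We have $\E\sum_{G'}X_{G'}\le1$, so the sum is almost surely finite and has a largest term. Since $X_{\hat G}\ge X_G=e^{-L(G)}$,
\[
e^{-L(G)}\,\E\,e^{\sum_i\varphi_{\hat G}(w_i)}\le\sum_{G'}\E\big[X_{G'}e^{\sum_i\varphi_{G'}(w_i)}\big]\le\sum_{G'}e^{-L(G')}\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:universal} and~\ref{thm:cal}}\label{app:universal}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
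Primes denote the objects of $G'$. Since $\ell$ is bounded, we may normalize $\rho$ and $\rho'$ to be probability measures. Then $N(z)=\int e^{-\beta\ell(z,w)}\rho(dw)$ and $N'(z)$ lie in $[e^{-\beta B},1]$. For every $w$ we use the posterior $P_w(dz)\propto\Pi(dz)e^{-\beta\ell(z,w)}/N(z)$, and likewise $P'_w$. Hence
\[
\log\frac{dP_w}{dP'_w}(z)=a(z)-\bar a(w),\qquad a=\log\frac{N'}N,\qquad\bar a(w)=\log\int e^a\,dP'_w,
\]
and $|a|,|\bar a|\le\beta B$. Both joint laws have $z$-marginal $\Pi$, so the terms in $a$ cancel in the sum
\[
\int\KL(P_w\|P'_w)\,d\nu_G+\int\KL(P'_w\|P_w)\,d\nu_{G'}=\int\bar a\,d(\nu_{G'}-\nu_G)\le2\beta B\cdot\TV(\nu_G,\nu_{G'}).
\]
Data processing gives $\dist(S_G(w),S_{G'}(w))\le\KL(P_w\|P'_w)$. With \eqref{eq:bregman}, this proves the first claim.

Let $A(G')=\int\sqrt{\nu_G\nu_{G'}}$. Teachers with $A(G')=0$ are almost surely not selected. Lemma~\ref{lem:mdl} with $\varphi_{G'}=-\log A(G')$ and Jensen's inequality give $\E[-\log A(\hat G)]\le L(G)/n$. The second claim follows from $\TV^2\le1-A^2\le-2\log A$.
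\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Let $\hat F=S(w)$ and $\bar F=S_G(w)$. Then $\prob[y_j=1\mid w,x]=\bar F(x)_j$, and so
\[
\hat F(x)_j-\prob[y_j=1\mid\hat F(x)_j]=\E\big[\hat F(x)_j-\bar F(x)_j\mid\hat F(x)_j\big].
\]
The inequalities of Jensen and Pinsker give $\MCE(\hat F)\le\E\|\hat F(x)-\bar F(x)\|_1\le(2\E\,\dist(\bar F,\hat F))^{1/2}$. Apply \eqref{eq:bregman} and Theorem~\ref{thm:universal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof sketch.}
If $w$ is optimal for task $z$ under one regularizer, and for task $z'$ under another, then it is optimal for the average task under the average regularizer. The prior is strongly log-concave. So if two teachers explain $w$ by distant tasks, the average teacher outputs $w$ with increased probability. Its probabilities sum to one, so this cannot happen often.

\paragraph{Notations.}
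Let $\Delta(z,z')=\frac12|z-z'|^2$ in regression, and $\Delta(z,z')=\E_x\sum_j(\sqrt{F_z(x)_j}-\sqrt{F_{z'}(x)_j})^2$ in classification. The function $\Delta$ is continuous and jointly convex, and $\sqrt\Delta$ obeys the triangle inequality. KL divergence dominates squared Hellinger distance, so by (T6),
\begin{equation}\label{eq:compare}
\Delta(z,z')\le\dist(F_z,F_{z'})\le C_0\,\Delta(z,z').
\end{equation}
Using \eqref{eq:compare} and $(1-t)a^2+tb^2\ge t(1-t)(a+b)^2$, we get
\[
(1-t)\Psi(z)+t\Psi(z')-\Psi(z_t)=(1-t)\dist(F_z,F_{z_t})+t\,\dist(F_{z'},F_{z_t})\ge t(1-t)\Delta(z,z').
\]
Put $\kappa_t=\kappa t(1-t)$. By Assumption~\ref{ass:convex}, the density of the prior satisfies
\begin{equation}\label{eq:prior}
\Pi(z_t)\ge\Pi(z)^{1-t}\,\Pi(z')^t\,e^{\kappa_t\Delta(z,z')}\qquad(z,z'\in\cZ).
\end{equation}
Let $\cT(\alpha,\alpha')$ be the least value of $\E\Delta$ over couplings of $\alpha$ and $\alpha'$. By Jensen's inequality, it is at least the value of $\Delta$ at the two means. For a law $Q$ of $(z,w)$, let $Q_w$ be the conditional law of $z$. Let $m_G(w)$ be the mean of $(P_G)_w$, so that $S_G(w)=F_{m_G(w)}$.

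\begin{lemma}[Two-teacher inequality]\label{lem:key}
Let $G,G'$ be teachers at the same $\beta\in(0,\infty]$. Let $Q,Q'$ be laws on $\cZ\times\cW$ with a common $w$-marginal $\mu$. Then
\[
\kappa_t\int\cT(Q_w,Q'_w)\,\mu(dw)\le(1-t)\,\KL(Q\|P_G)+t\,\KL(Q'\|P_{G'}).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite.

\paragraph{The first step: one weak model.}
Let $p,p',p''\ge0$ be integrable on $\cZ$, with $\int p>0$, $\int p'>0$ and
\[
p''(z_t)\ge p(z)^{1-t}p'(z')^te^{\kappa_t\Delta(z,z')}.
\]
Let $\bar p,\bar p'$ be the normalized densities. We claim that all laws $\alpha,\alpha'$ on $\cZ$ satisfy
\begin{equation}\label{eq:step1}
\kappa_t\cT(\alpha,\alpha')\le\log\frac{\int p''}{(\int p)^{1-t}(\int p')^t}+(1-t)\KL(\alpha\|\bar p)+t\,\KL(\alpha'\|\bar p').
\end{equation}
Take bounded continuous $a,a'$ with $(1-t)a(z)+ta'(z')\le\kappa_t\Delta(z,z')$. Apply (T1) to $pe^a$, $p'e^{a'}$ and $p''$, extended by zero. It shows that the logarithm in \eqref{eq:step1} is at least $(1-t)\log\int\bar pe^a+t\log\int\bar p'e^{a'}$. By (T2), the right side of \eqref{eq:step1} is then at least $(1-t)\int a\,d\alpha+t\int a'\,d\alpha'$. Taking the supremum and using (T3) proves the claim.

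\paragraph{The second step: finite $\beta$.}
Take densities with respect to $\lambda=\rho+\rho'$. By \eqref{eq:bilinear}, the teacher $G$ has density
\[
g(w\mid z)=\frac{e^{\beta\ip z{u(w)}}r(w)}{N(z)},\qquad r=e^{-\beta c}\frac{d\rho}{d\lambda},\qquad N(z)=\int e^{\beta\ip zu}r\,d\lambda .
\]
Define $g',r',N'$ from $G'$ in the same way, and define $g'',N''$ from $r''=r^{1-t}r'^{\,t}$. The function $r''$ is not almost everywhere zero, since $\mu$ is absolutely continuous with respect to both $\nu_G$ and $\nu_{G'}$. H\"older's inequality gives $N''(z_t)\le N(z)^{1-t}N'(z')^t$. So $g''$ is a teacher, and
\begin{equation}\label{eq:interp}
g''(w\mid z_t)\ge g(w\mid z)^{1-t}\,g'(w\mid z')^t.
\end{equation}
Let $\nu,\nu',\nu''$ be the three marginal densities of $w$. By \eqref{eq:prior} and \eqref{eq:interp}, the first step applies to $p(z)=\Pi(z)g(w\mid z)$ and the corresponding $p',p''$. For $\mu$-almost every $w$ it gives
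\begin{equation}\label{eq:pointwise}
\kappa_t\cT(Q_w,Q'_w)\le\log\frac{\nu''(w)}{\nu(w)^{1-t}\nu'(w)^t}+(1-t)\KL\big(Q_w\|(P_G)_w\big)+t\,\KL\big(Q'_w\|(P_{G'})_w\big).
\end{equation}
The $\mu$-integral of the logarithm is $(1-t)\KL(\mu\|\nu)+t\,\KL(\mu\|\nu')-\KL(\mu\|\nu'')$. Drop the last term and apply the chain rule for KL divergence. This proves the lemma for finite $\beta$.

\paragraph{The third step: $\beta=\infty$ with finitely many weak models.}
Suppose that $\cW$ consists of distinct vectors $u_1,\dots,u_J$. Suppose that the teachers maximize $\ip z{u_j}-r_j$ and $\ip z{u_j}-r'_j$, for real numbers $r_j,r'_j$. Let $g(u_j\mid z)$ be the indicator that $j$ is a maximizer for $r$. Define $g'$ from $r'$, and $g''$ from $r''=(1-t)r+tr'$. Ties occur on finitely many hyperplanes, which are $\Pi$-null. Averaging the optimality inequalities gives \eqref{eq:interp}. The rest of the second step applies with the counting measure.

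\paragraph{The final step: $\beta=\infty$ in general.}
Since $\mu\ll\nu_G$, the model $w$ is $\mu$-almost surely a function of $u=u(w)$. We may therefore regard $Q,Q'$ as laws of $(z,u)$, and $\mu$ as a law on $\R^d$. Summing the teacher's optimality inequalities along a cycle cancels $\Psi$, $c$ and $R$. Since $Q\ll P_G$ and $Q'\ll P_{G'}$, both laws have cyclically monotone support. Their $z$-marginals $\alpha,\alpha'$ are absolutely continuous.

Choose finitely supported $\mu_k\to\mu$ weakly. By (T4), the gradient of a convex function $\Phi_k$ pushes $\alpha$ to $\mu_k$. Let $Q_k$ be the induced coupling. For each atom $u_j$ of $\mu_k$, the convex conjugate $r_j=\Phi_k^*(u_j)$ is finite. If $\nabla\Phi_k(z)=u_j$, then $j$ maximizes $\ip z{u_j}-r_j$. So $Q_k$ is obtained by applying a teacher $G_k$ of the third step to $z\sim\alpha$. Therefore
\[
\KL(Q_k\|P_{G_k})=\KL(\alpha\|\Pi)\le\KL(Q\|P_G).
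\]
Construct $Q'_k$ from $\alpha'$ in the same way. Couple the conditional laws of $Q_k$ and $Q'_k$ optimally at each atom. This gives a law $\Gamma_k$ of $(z,z',u)$ with marginals $Q_k$ and $Q'_k$. By the third step,
\[
\kappa_t\int\Delta\,d\Gamma_k\le(1-t)\KL(Q\|P_G)+t\,\KL(Q'\|P_{G'}).
\]
The sequence $\Gamma_k$ is tight. Let $\Gamma$ be a subsequential limit. It obeys the same bound, because $\Delta$ is continuous and non-negative. Its $(z,u)$-marginal is a cyclically monotone coupling of $\alpha$ and $\mu$, so it equals $Q$ by (T4). Likewise its $(z',u)$-marginal is $Q'$. Given $u$, the law $\Gamma$ thus couples $Q_w$ and $Q'_w$. Hence $\int\cT(Q_w,Q'_w)\,d\mu\le\int\Delta\,d\Gamma$.
\end{proof}

For a law $\mu$ on $\cW$, apply the lemma to $Q=\mu(dw)(P_G)_w(dz)$ and $Q'=\mu(dw)(P_{G'})_w(dz)$. We obtain
\begin{equation}\label{eq:means}
\kappa t(1-t)\int\Delta(m_G,m_{G'})\,d\mu\le(1-t)\KL(\mu\|\nu_G)+t\,\KL(\mu\|\nu_{G'})
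\end{equation}
whenever the right side is finite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\KL(\nu_G\|\nu_{G'})<\infty$, so that $S_{G'}$ is defined $\nu_G$-almost everywhere. Take $\mu=\nu_G$ in \eqref{eq:means}, divide by $t$, and let $t\to0$. This gives $\kappa\,\E\Delta(m_G,m_{G'})\le\KL(\nu_G\|\nu_{G'})$. Apply \eqref{eq:compare} and \eqref{eq:bregman}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistent}}\label{app:consistent}

\begin{proof}
The posterior depends on $w$ only through $u=u(w)$. In this proof, $P_G$ and $\nu_G$ denote the laws of $(z,u)$ and of $u$. For $s:\R^d\to\cZ$, put $r_G(s)=\E_{P_G}\dist(F_z,F_{s(u)})$.

\paragraph{The first step: countably many rules suffice.}
In both settings, $\dist(F_z,F_{z'})\le C|z-z'|^2$ for some constant $C$. In classification this follows from $\KL\le\chi^2$ and the floor $\gamma$. Take a countable uniformly dense set of compactly supported continuous maps $\R^d\to\R^d$. Compose them with the Euclidean projection onto $\cZ$, and call the results $s_1,s_2,\dots$. The prior is log-concave, so $m_G\in L^2(\nu_G)$. Thus $m_G$ lies in the $L^2(\nu_G)$-closure of $\{s_j\}$. By \eqref{eq:bregman}, $\inf_jr_G(s_j)=\OPT$ for every teacher.

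\paragraph{The second step: the true risk is continuous in the observable law.}
Let $G_k$ be teachers with $\nu_{G_k}\to\nu_G$ weakly. Then $P_{G_k}\to P_G$ weakly. For $\beta=\infty$ this follows from tightness and (T4). For finite $\beta$ it follows from (T5), since by \eqref{eq:bilinear} each joint law has the required form. The integrand of $r_G(s_j)$ is continuous and at most a constant times $1+|z|^2$. The $z$-marginal is always $\Pi$, so the integrand is uniformly integrable. Hence $r_{G_k}(s_j)\to r_G(s_j)$.

\paragraph{The final step: minimizing an upper confidence bound.}
Let $\{a_l\}$ be countable and uniformly dense among compactly supported continuous functions bounded by one. Then $D(\nu,\nu')=\sum_{l\ge1}2^{-l}|\int a_l\,d(\nu-\nu')|$ metrizes weak convergence of probability measures. The empirical law $\hat\nu_n$ of $u(w_1),\dots,u(w_n)$ satisfies $\E D(\hat\nu_n,\nu_G)\le n^{-1/2}$. Define
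\[
V_n(s)=\sup\{r_{G'}(s):G'\text{ is a teacher with }D(\nu_{G'},\hat\nu_n)<n^{-1/4}\},
\]
with $\sup\emptyset=0$. This is lower semicontinuous in the data, hence measurable. The student picks the first minimizer $\hat s$ of $V_n$ among $s_1,\dots,s_n$, and sets $\hat S_n(w)=F_{\hat s(u(w))}$.

With probability at least $1-n^{-1/4}$, we have $D(\nu_G,\hat\nu_n)<n^{-1/4}$. On this event, for each $j\le n$,
\[
r_G(\hat s)\le V_n(\hat s)\le V_n(s_j)\le\sup\{r_{G'}(s_j):D(\nu_{G'},\nu_G)<2n^{-1/4}\}.
\]
By the second step, the right side tends to $r_G(s_j)$. The first step completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:finite} and~\ref{thm:param}}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $G\in\cG$ and put $\varphi_{G'}=\frac\kappa4\Delta(m_G,m_{G'})$. We first show that
\begin{equation}\label{eq:exp}
\int\sqrt{\nu_G\nu_{G'}}\;e^{\varphi_{G'}}\le1 .
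\end{equation}
Let $A$ be a set on which both densities are positive and on which $\varphi_{G'}$ and $|\log(\nu_G/\nu_{G'})|$ are bounded. Let $I_A$ be the integral in \eqref{eq:exp} over $A$. If $I_A>0$, apply \eqref{eq:means} with $t=\frac12$ and $\mu=\mathbf 1_A\sqrt{\nu_G\nu_{G'}}e^{\varphi_{G'}}/I_A$. It reads
\[
\int\varphi_{G'}\,d\mu\le\int\log\frac{\mu}{\sqrt{\nu_G\nu_{G'}}}\,d\mu=\int\varphi_{G'}\,d\mu-\log I_A .
\]
So $I_A\le1$, and monotone convergence gives \eqref{eq:exp}. By Lemma~\ref{lem:mdl},
\begin{equation}\label{eq:mgf}
\E_{\nu_G^{\otimes n}}\exp\Big(\frac\kappa4\sum_i\Delta\big(m_G(w_i),m_{\hat G}(w_i)\big)\Big)\le e^{L(G)}.
\end{equation}

(a) Apply the inequalities of Markov and Jensen to \eqref{eq:mgf}, and use \eqref{eq:compare}. Given $w_i$, the task $z_i$ is independent of the other weak models. So \eqref{eq:bregman} applies to each $\hat F_i$.

(b) Let $\mu$ be the $w$-marginal of $Q$, and suppose that $\eta=\KL(Q\|P_G)<\infty$. Then $\KL(\mu\|\nu_G)\le\eta$. The posterior mean $m_Q$ exists by (T2), since $\Pi$ has exponential tails. By (T2) and \eqref{eq:mgf},
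\[
\frac1n\sum_i\E_Q\,\Delta\big(m_G(w_i),m_{\hat G}(w_i)\big)\le\frac4\kappa\Big(\frac{L(G)}n+\eta\Big).
\]
Lemma~\ref{lem:key} with $G'=G$, $t=\frac12$ and $Q'=\mu(dw)(P_G)_w(dz)$ gives $\E_Q\Delta(m_Q,m_G)\le4\eta/\kappa$. Combine these through $\Delta(m_Q,m_{\hat G})\le2\Delta(m_Q,m_G)+2\Delta(m_G,m_{\hat G})$. Then apply \eqref{eq:compare}, and \eqref{eq:bregman} under $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Let $\Lambda(\theta)=\sum_i\log\nu_{G_\theta}(w_i)$ and $D(\theta,\theta')=\sum_i\Delta(m_{G_\theta}(w_i),m_{G_{\theta'}}(w_i))$. The teacher $g''$ built from $G_\theta$ and $G_{\theta'}$ in Lemma~\ref{lem:key} is $G_{(1-t)\theta+t\theta'}$. The densities $\nu_{G_\theta}(w)$ are within a factor $e^{4\beta B}$ of one another. Almost surely they are positive and finite at every $w_i$, so \eqref{eq:pointwise} holds there for all $\theta,\theta'$. Taking $Q_w,Q'_w$ to be the two posteriors gives
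\[
\Lambda((1-t)\theta+t\theta')\ge(1-t)\Lambda(\theta)+t\Lambda(\theta')+\kappa t(1-t)D(\theta,\theta').
\]
This proves concavity. Take $\theta=\hat\theta$ and $\theta'=\theta^\star$, bound the left side by $\Lambda(\hat\theta)$, divide by $t$, and let $t\to0$. We get $\kappa D(\hat\theta,\theta^\star)\le\Lambda(\hat\theta)-\Lambda(\theta^\star)$.

The average of $e^{\Lambda(\theta)-\Lambda(\theta^\star)}$ over $\Theta$ has expectation one. So it is at most $1/\delta$ with probability at least $1-\delta$. Let $\eps=p/(p+4n\beta B)$. The set $(1-\eps)\hat\theta+\eps\Theta$ has relative volume $\eps^p$. On this set, concavity gives $\Lambda\ge\Lambda(\hat\theta)-4n\beta B\eps\ge\Lambda(\hat\theta)-p$. Hence $\Lambda(\hat\theta)-\Lambda(\theta^\star)\le p+p\log(1/\eps)+\log(1/\delta)$. Apply \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\cW=\R^d$ and $f_w=F_w$. For any finite convex $\Phi$, the map $w=\nabla\Phi(z)$ is a teacher, with $R(w)=\Phi^*(w)-\frac12|w|^2$. Projecting a predictor onto the span of $h_s$ does not increase its error. So we may assume that the student outputs heads $\hat z$, with error $\frac12|\hat z-z|^2$.

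\begin{proof}
(a) Split $\R$ into $M$ intervals of equal Gaussian measure. Choose affine functions $a_1,\dots,a_M$, with slopes $a'_j$, such that $a_j$ is strictly the largest inside the $j$-th interval. Put $\eps^2=M/(2n)$. Let each of $\theta_1,\dots,\theta_M\in\R^d$ have entries $\pm\eps$ in coordinates $2,\dots,s+1$, and zeros elsewhere. For $T>0$ define
\[
\Phi_\theta(z)=\tfrac12|z|^2+\max_j\big\{Ta_j(z^{(1)})+\ip{\theta_j}z\big\},
\]
where superscripts denote coordinates. The teacher outputs $w=z+Ta'_Je_1+\theta_J$, where $J$ is the maximizing index. Since $\Phi_\theta$ is strongly convex, $w$ determines $z$ and $\OPT=0$.

Draw $\theta$ uniformly. Let $I$ be the index of the interval containing $z^{(1)}$. Consider the ideal experiment in which $J$ is replaced by $I$. In both experiments, clipping $\hat z^{(l)}$ to $[w^{(l)}-\eps,w^{(l)}+\eps]$ for $2\le l\le s+1$ does not increase the error, and makes the error on these coordinates bounded. Also $\prob(J\ne I)\to0$ as $T\to\infty$. So the two risks on these coordinates differ by $o(1)$, uniformly over students.

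In the ideal experiment, reveal the first coordinates of all tasks. Let $N_i$ be the number of tasks in the same interval as task $i$, so that $\E N_i=1+(n-1)/M\le2n/M$. Estimating $z_i^{(l)}$ is the same as estimating $\theta^{(l)}_{I_i}$ from $N_i$ observations with standard Gaussian noise. If $q$ is the posterior probability of $+\eps$, the posterior variance is $4\eps^2q(1-q)$. Given $N_i$, the mean of $2\sqrt{q(1-q)}$ is the Hellinger affinity $e^{-N_i\eps^2/2}$ of the two hypotheses. Two applications of Jensen's inequality bound the error on task $i$ from below by
\[
\frac s2\,\eps^2\,\E e^{-N_i\eps^2}\ge\frac{s\eps^2}{2e}=\frac{Ms}{4en}.
\]
Since $4e<11$, the claim follows for large $T$.

(b) Let $|b|^2=2\eta$. Under $Q_0$, let $z\sim N(0,I)$ and $w=z$. Under $Q_1$, let $z\sim N(b,I)$ and $w=z-b$. Let $G_0,G_1$ be these two maps. The KL divergences are $0$ and $\eta$, and the data have the same law. Finally, $\frac12|\hat z-w|^2+\frac12|\hat z-w-b|^2\ge|b|^2/4=\eta/2$.

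(c) Let $J=5n$ and let $e_0,\dots,e_{J+1}$ be orthonormal. The prior is uniform on $e_1,\dots,e_J$. The weak models are $\omega_j=(e_j+e_{j+1})/2$ for $0\le j\le J$. The loss $\ell(e_i,\omega_j)$ is $\frac14$ if $j\in\{i-1,i\}$, and $\frac34$ otherwise. So the regularizer $R(\omega_j)=-j/(4J)$ maps $e_i$ to $\omega_i$, and $R(\omega_j)=j/(4J)$ maps it to $\omega_{i-1}$. Data sets that avoid $\omega_0$ and $\omega_J$ are equally likely under both teachers, and have total probability $(1-1/J)^n\ge\frac45$. On them, $\omega_j$ comes from $e_j$ under one teacher and from $e_{j+1}$ under the other. The two errors sum to at least $|e_j-e_{j+1}|^2/4=\frac12$. So one of the two risks is at least $\frac15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:white}}\label{app:white}

\begin{proof}
Let $A=\E[vz^\top]$.

\paragraph{The first step: $A$ is symmetric and positive semidefinite.}
For each seed, $\E[v\mid z,\xi]=\nabla\Phi(z)$ almost everywhere, for a finite convex function $\Phi$. Indeed, by \eqref{eq:bilinear} we can take
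\[
\Phi(z)=\sup_w\{\ip z{u(w)}-c(w)-R(w)\}\quad\text{or}\quad\Phi(z)=\frac1\beta\log\int e^{\beta(\ip zu-c)}\,d\rho .
\]
For almost every seed, $\nabla\Phi\in L^2(\Pi)$. The function $a\mapsto\E_z[\Phi(z+a)-\Phi(z)]$ is then finite and convex. Its gradient is $\E_z[\nabla\Phi(z)e^{\ip az-|a|^2/2}]$, which is smooth in $a$. Its Hessian at zero is $\E_z[\nabla\Phi(z)z^\top]$, so this matrix is symmetric and positive semidefinite. Average over $\xi$.

\paragraph{The second step: comparing the two errors.}
Put $Y=\Sigma^{-1/2}A$. The best affine correction has error covariance $I-A\Sigma^{-1}A=I-Y^\top Y$. So $Y$ has singular values $1\ge\sigma_1\ge\dots\ge\sigma_d\ge0$. Both $z$ and $\hat z$ have identity covariance, and hence
\[
\OPT_{\mathrm{lin}}=\tfrac12\sum_j(1-\sigma_j^2),\qquad\tfrac12\E|z-\hat z|^2=\tr(I-Y).
\]
It remains to prove a matrix inequality. By continuity we may assume that $A\succ0$: replace $A$ by $(1-\eps)A+\eps\Sigma^{1/2}$, which keeps $\|Y\|\le1$.

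The matrix $\Sigma^{1/4}Y\Sigma^{-1/4}=\Sigma^{-1/4}A\Sigma^{-1/4}$ is positive definite and similar to $Y$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ are also its singular values. Therefore
\[
\lambda_j\le K^{1/4}\sigma_j,\qquad\prod_j\lambda_j=\det Y=\prod_j\sigma_j .
\]
Let $J=\{j:\sigma_j^2<\frac12\}$. Use $1-\lambda_j\le1$ on $J$ and $1-\lambda_j\le\log(1/\lambda_j)$ off $J$. This gives
\begin{align*}
\tr(I-Y)&\le|J|+\sum_{j\notin J}\log\frac1{\lambda_j}=|J|+\sum_{j\in J}\log\frac{\lambda_j}{\sigma_j}+\sum_{j\notin J}\log\frac1{\sigma_j}\\
&\le|J|\Big(1+\frac14\log K\Big)+\sum_{j\notin J}\log\frac1{\sigma_j}.
\end{align*}
On $J$ we have $1\le2(1-\sigma_j^2)$. Off $J$ we have $\log(1/\sigma_j)\le(1-\sigma_j^2)/(2\sigma_j^2)\le1-\sigma_j^2$. So
\[
\tr(I-Y)\le\Big(2+\frac12\log K\Big)\sum_j(1-\sigma_j^2)=(4+\log K)\,\OPT_{\mathrm{lin}}.
\]

\paragraph{The final step: finitely many tasks.}
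The vectors $y_i=\Sigma^{-1/2}(v_{2i}-v_{2i-1})/\sqrt2$ have identity covariance and fourth-moment constant at most $(H+3)/2\le H$. Let $M=\frac1n\sum_iy_iy_i^\top=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. By (T7), $M\succeq I/2$ with probability at least $1-\delta$. Fix such a sample, and consider
\[
X=\tfrac12\,\E_v\big|\hat\Sigma^{-1/2}(v-\hat b)-\Sigma^{-1/2}(v-b)\big|^2 .
\]
This depends only on the mean and covariance of $v$, so we may compute it with $v\sim N(b,\Sigma)$. Theorem~\ref{thm:main}, applied to the teachers $w=b+\Sigma^{1/2}z$ and $w=\hat b+\hat\Sigma^{1/2}z$, gives
\[
X\le\KL\big(N(b,\Sigma)\,\|\,N(\hat b,\hat\Sigma)\big)\le\|M-I\|_F^2+|\Sigma^{-1/2}(\hat b-b)|^2 .
\]
The second inequality uses $1/x-1+\log x\le(x-1)^2/x\le2(x-1)^2$ for each eigenvalue $x$ of $M$. The right side has unconditional expectation at most $Hd^2/n+d/(2n)\le2Hd^2/n$. By Markov's inequality, $X\le2Hd^2/(n\delta)$ with probability at least $1-2\delta$. The error of the empirical student is at most $2\tr(I-Y)+2X$.
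\end{proof}

\subsection{Proof of Theorem~\ref{thm:whitelower}}\label{app:whitelower}

\begin{proof}
We use the conventions of Appendix~\ref{app:lower}, with $v=w$. Let $D=\mathrm{diag}(d_1,\dots,d_d)$ with $d_j=2^{-j}$. Let $q$ be a unit vector with $q_j^2$ proportional to $d_j$, and let $A=(D^2-Dqq^\top D)^{1/2}$. The two teachers are
\[
w=Dz\qquad\text{and}\qquad w=Az+\xi Dq,\quad\xi\sim N(0,1).
\]
For each seed, both are gradients of convex functions. Both give $w\sim N(0,D^2)$, with condition number $K$. The first has $\OPT_{\mathrm{lin}}=0$. The second has $\OPT_{\mathrm{lin}}=\frac12\tr(I-D^{-2}A^2)=\frac12$.

Let $\eps_1,\eps_2$ be the errors of a student on the two teachers. The data have the same law in both cases, so $\frac12\E|\hat z-D^{-1}w|^2=\eps_1$ under either teacher. Under the second, $\frac12\E|z-D^{-1}w|^2=\tr(I-D^{-1}A)$. The triangle inequality gives
\[
\max(\eps_1,\eps_2)\ge\tfrac14\tr(I-D^{-1}A).
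\]

For $X\succeq0$ we have $X^{1/2}=\frac2\pi\int_0^\infty(I-r^2(r^2I+X)^{-1})\,dr$. Hence
\[
D-A=\frac2\pi\int_0^\infty r^2\big[(r^2I+A^2)^{-1}-(r^2I+D^2)^{-1}\big]\,dr .
\]
Apply the Sherman--Morrison formula. Its denominator is $1-\sum_jq_j^2d_j^2/(r^2+d_j^2)=r^2\sum_jq_j^2/(r^2+d_j^2)$. Since $q_j^2$ is proportional to $d_j$, we obtain
\[
\tr(I-D^{-1}A)=\frac2\pi\int_0^\infty\frac{\sum_jd_j^2/(r^2+d_j^2)^2}{\sum_jd_j/(r^2+d_j^2)}\,dr .
\]
The denominator is at most $\sum_{d_j\le r}d_j/r^2+\sum_{d_j>r}1/d_j\le4/r$. For $r\in[2^{-d},2^{-1}]$, some ratio $d_j/r$ lies in $[2^{-1/2},2^{1/2}]$, so the numerator is at least $2/(9r^2)$. Therefore
\[
\tr(I-D^{-1}A)\ge\frac2\pi\int_{2^{-d}}^{1/2}\frac{dr}{18r}=\frac{\log K}{18\pi}.
\]
Since $72\pi<227$, the theorem follows.
\end{proof}

\end{document}
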